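# Pricing decisions under reciprocal component supply: balanced trade sustains merger prices on a quality ladder

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study considers $n$ vertically integrated manufacturers that make the same key component at the same cost. Their end products differ in quality and assembly cost, and they can sign binding contracts to source components from one another at linear prices. We construct a contract whose payments cancel between every pair of manufacturers at the prices an industry-wide merger would set. For every distribution of the taste for quality with finite mean, no manufacturer and no coalition gains by leaving those prices. If the distribution is regular and every brand sells under the merger, they are the only pure equilibrium. If the density is nonincreasing, each manufacturer can guarantee its merger profit whatever its rivals charge, so every equilibrium under every order of moves maximizes joint profit. The guarantee also holds for linear and nested logit demand with an interior merger optimum. For general multidimensional tastes, exact implementation can fail. For bounded values with a joint density, another linear contract still secures a share $(1-1/n)(1-1/e)/2$ of the merger profit in every equilibrium.

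## 1. Introduction

The owner of a key technology can sell components, sell end products, or do both as a "dual manufacturer". Motivated by BYD's decision to offer its batteries to other carmakers, Zhu, Qian, Liu, and Lu (2021) analyze this choice for one integrated manufacturer facing a rival that must buy the component. They close by asking what happens when the rival is integrated too. Would it use the opened component or its own, and which roles would the firms play?

When both make the component at the same cost, trade saves nothing. It does change incentives. A markup paid to a rival makes one's own sales less attractive, and a markup received makes the rival's sales less harmful. We address two problems for any number of manufacturers:

(1) How far can reciprocal supply at linear prices suppress competition in a one-shot market?

(2) Which supply terms are stable, and when are they accepted?

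On a quality ladder, reciprocal supply can do everything that a merger does. One explicit contract, which we call *balanced*, has the following properties.

First, for every taste distribution with finite mean, the merger prices withstand deviations by all coalitions, even with side payments. No net payment passes between any two firms at those prices (Proposition 1).

Second, for regular distributions with all brands selling under the merger, no other pure equilibrium exists, and a price leader cannot do better (Proposition 2). The contract is also the only one that withstands deviations by single firms and by pairs while all brands sell at positive prices (Proposition 4).

Third, when the density is nonincreasing, a manufacturer that posts its merger price earns at least its merger profit *whatever the others do*. The outcome then needs no coordination of beliefs and no threat of punishment. This case includes the uniform distribution of Zhu et al., and the result extends to demand systems with quasiconvex inverse demand and an interior merger optimum (Proposition 3).

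Proposition 5 shows what survives under multidimensional tastes, and Proposition 6 treats participation. Throughout, sourcing commitments are binding. Unequal firms may need up-front fees before they all agree to sign.

Section 2 reviews related work, Section 3 sets up the model, Section 4 gives the results, and Section 5 concludes. The proofs are in the Appendix.

## 2. Literature review

### 2.1. Supplying a rival

Venkatesh, Chintagunta, and Mahajan (2006) and Xu, Gurnani, and Desiraju (2010) compare the three roles of a component owner. Zhu et al. (2021) add an alternative supplier and market spillover. Wadhwa and Kavitha (2026) study whether an encroaching supplier should coexist with its rival. Chen (2001) shows that supplying a competitor softens the supplier's own pricing. In these papers the component flows in one direction.

### 2.2. Reciprocal agreements

It is well known that reciprocal payments can support monopoly prices. Fershtman and Kamien (1992) show this for cross-licensing in duopoly, and Holt and Scheffman (1986) examine input exchanges. Armstrong (1998) and Laffont, Rey, and Tirole (1998) study collusive access charges between networks. The latter show that large deviations can destroy the candidate equilibrium, so first-order conditions do not settle the question.

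The closest work is Jeon and Lefouili (2018). They show that bilateral cross-licenses among many firms sustain the monopoly outcome, and that this survives agreements among larger groups. Their baseline model has symmetric quantity-setting firms and a curvature condition on demand. Their working paper extends the conclusion to price competition and to a general class of two-stage games. The first-order reasoning in our Proposition 4 follows theirs.

To our knowledge, three things are new here: global coalitional stability for asymmetric firms without any curvature assumption, the uniqueness result on the ladder, and the guarantee against arbitrary rival behavior.

### 2.3. Compensation prices and quality ladders

Our markups are Lindahl prices for the harm that each firm's sales do to the others, as in Varian (1994). They are also a multilateral form of the efficient component pricing rule (Armstrong, Doyle, and Vickers 1996). The symmetry that balances the payments underlies the market-share rule of Osborne (1976).

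The demand model is that of Mussa and Rosen (1978), and its decomposition into upgrades follows Itoh (1983) and Johnson and Myatt (2003). Bos and Marini (2019) study cartels on a quality ladder that are enforced by repeated play. Proposition 5 uses the randomized-deviation technique of Syrgkanis and Tardos (2013).

## 3. Model setting

Table 1 lists the main notation. A star denotes the value at the merger prices.

Table 1. Notations

| Notation | Definition |
|---|---|
| $\theta_i,\ m_i$ | Quality and unit cost of manufacturer $M_i$'s product |
| $p_i,\ q_i$ | Its price and sales |
| $w_{ij}$ | Markup that $M_i$ pays to $M_j$ per unit of $M_i$'s sales |
| $\pi_i,\ \Pi$ | Profit of $M_i$; joint profit |
| $D(t)$ | Mass of customers with taste at least $t$ |
| $\Delta_k$ | Size $\theta_k-\theta_{k-1}$ of the $k$th upgrade |
| $a_k,\ t_k,\ Q_k$ | Cost per unit of quality, cutoff taste, and sales of that upgrade |

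### 3.1. Assumptions and game sequence

**Industry structure.** There are $n\ge2$ manufacturers. Each product needs one component, which every manufacturer can make at the same cost. We normalize that cost to zero. The remaining unit costs $m_i\ge0$ are arbitrary.

A *contract* obliges each manufacturer to buy fixed shares of its component needs from its rivals at fixed unit prices. It is summarized by numbers $w_{ij}\ge0$, $i\ne j$, each equal to a share times a price. Any such numbers can be realized: $M_i$ pays all its suppliers the unit price $\sum_{j\neq i}w_{ij}$ and splits its orders in proportion to $w_{ij}$. Closed supply is $w=0$. Profits are

$$\pi_i(p)=\Big(p_i-m_i-\sum_{j\ne i}w_{ij}\Big)q_i+\sum_{j\ne i}w_{ji}q_j,\qquad \Pi(p)=\sum_i(p_i-m_i)q_i. \tag{1}$$

**Market structure.** All brands compete in one market of size one. There is no spillover. Because sourcing is contractual, we do not impose the no-arbitrage ceiling on wholesale prices used by Zhu et al.

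**Customer preferences.** Qualities satisfy $0=\theta_0<\theta_1<\dots<\theta_n$. A customer with taste $v\ge0$ obtains $\theta_iv-p_i$ from brand $i$ and zero from not buying. She buys at most one unit and breaks ties toward higher quality. The distribution of $v$ has finite mean and is otherwise arbitrary. We write $D(t)=\Pr(v\ge t)$ and call this model the *ladder*.

The distribution is *regular* if it has a continuous positive density $f$ on its support $[0,\bar v)$, where $\bar v\le\infty$, and $t-D(t)/f(t)$ is strictly increasing there.

Information is complete, and the game has two stages.

Stage 1 (Supply strategy). A contract is proposed. It takes effect if all manufacturers accept it. Otherwise supply stays closed.

Stage 2 (Price decisions). The manufacturers choose prices $p_i\ge0$, simultaneously unless stated otherwise.

### 3.2. Demand functions

Put $p_0=m_0=0$. Let $\bar p$ be the lower convex envelope of the points $(\theta_i,p_i)$, $0\le i\le n$, and let $t_k$ be its slope on $[\theta_{k-1},\theta_k]$. Then $0\le t_1\le\dots\le t_n$.

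The largest maximizer of $\theta v-\bar p(\theta)$ is the $\theta_i$ with $t_i\le v<t_{i+1}$, where $t_0=-\infty$ and $t_{n+1}=\infty$. It is a kink or an endpoint, so $\bar p(\theta_i)=p_i$, and customer $v$ chooses option $i$. Therefore

$$Q_k:=\sum_{i\ge k}q_i=D(t_k),\qquad p_i\ge\sum_{k\le i}\Delta_kt_k,\ \text{ with equality if }q_i>0. \tag{2}$$

We set $Q_{n+1}=0$.

## 4. Model analysis

We first construct the contract and solve the pricing stage. We then examine the wholesale terms and the supply decision.

### 4.1. The merger benchmark and the balanced contract

Let $0\le a_1\le\dots\le a_n$ be the slopes of the lower convex envelope $\bar m$ of the points $(\theta_i,m_i)$. The profit on the $k$th upgrade is

$$R_k(t)=\Delta_k(t-a_k)D(t).$$

Let $t_k^*$ be its smallest maximizer on $[a_k,\infty)$, and let $\mu_k=\Delta_k(t_k^*-a_k)$.

**Lemma 1.** *The prices $p_i^*=m_i+\sum_{k\le i}\mu_k$ have cutoffs $t_k^*$. For every $p$,*

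$$\Pi(p)\le\sum_kR_k(t_k)\le\sum_kR_k(t_k^*)=\Pi(p^*)=:\Pi^*. \tag{3}$$

We call $p^*$ the merger prices and $\pi_i^*=(p_i^*-m_i)q_i^*$ the merger profit of brand $i$.

Put $g_k=\mu_k/Q_k^*$. If $Q_k^*=0$, then $\mu_k=0$ and we put $g_k=0$. The **balanced contract** is

$$w_{ij}^*=G_{ij}\,q_j^*,\qquad G_{ij}=\sum_{k\le\min(i,j)}g_k. \tag{4}$$

We have $\sum_jG_{ij}q_j=\sum_{k\le i}g_kQ_k$, and in particular $\sum_jG_{ij}q_j^*=p_i^*-m_i$. Adding and subtracting $G_{ii}q_i^*q_i$ in (1) gives

$$\pi_i(p)=(p_i-p_i^*)\,q_i+q_i^*\sum_{k\le i}g_kQ_k. \tag{5}$$

In effect there is one pool for each upgrade. Every sale that includes upgrade $k$ pays the monopoly margin $\mu_k$ into pool $k$. The pool is divided among brands $k,\dots,n$ in proportion to their merger sales.

### 4.2. The manufacturers' pricing problem

**Proposition 1 (Merger prices withstand every coalition).** *Consider any ladder under the balanced contract.*

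i. *At $p^*$, payments cancel pair by pair: $w^*_{ij}q_i^*=w^*_{ji}q_j^*$. Hence $\pi_i(p^*)=\pi_i^*$.*

ii. *Let $C$ be any set of manufacturers. Let $p$ be any price vector at which each $i\notin C$ has $p_i=p_i^*$ or $q_i=q_i^*$. Then*

$$\sum_{i\in C}\pi_i(p)\le\sum_{i\in C}\pi_i^*.$$

*In particular, $p^*$ is a Nash equilibrium.*

The bound concerns the coalition's total profit, so side payments and secret changes to the wholesale prices within the coalition cannot help it. It holds whether outsiders keep their prices or their outputs. Demand may be discontinuous, profit may have many local maxima, and a deviation may drive any number of brands out of the market.

To exclude other equilibria we use the following lemma.

**Lemma 2.** *Suppose the distribution is regular and every $q_i^*>0$. Under the balanced contract, for every $p\ne p^*$ there is a manufacturer $l$ that has $p_l\ne p_l^*$, earns less than $\pi_l^*$, and has a profitable unilateral deviation.*

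**Proposition 2 (Uniqueness and price leadership).** *Under the assumptions of Lemma 2:*

i. *$p^*$ is the only pure Nash equilibrium.*

ii. *Suppose one manufacturer $L$ posts its price first and the others then play a pure equilibrium. After $p_L^*$, the only such outcome is $p^*$. After any other price, every such outcome gives $L$ less than $\pi_L^*$.*

Part ii covers the order of moves in Zhu et al. A convexity condition makes the order of moves irrelevant altogether, and it also applies outside the ladder.

Consider a general demand system $q(p)$ whose joint profit is maximized at $p^*$, with sales $q^*$. It has *quasiconvex inverse demand* if there are quasiconvex functions $P_1,\dots,P_n$, defined on a convex set containing all sales vectors, such that:

- $P_i(q(p))\le p_i$ for all $p$ and $i$;
- $q^*$ is interior, $P(q^*)=p^*$, and $q(P(y))=y$ for $y$ near $q^*$;
- $P$ is differentiable at $q^*$, and the matrix $G=-\partial P/\partial q$ there is symmetric with nonnegative entries.

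The balanced contract is again $w_{ij}^*=G_{ij}q_j^*$.

**Proposition 3 (Each manufacturer can guarantee its merger profit).** *Suppose demand is a ladder with a nonincreasing density on $[0,\infty)$, or has quasiconvex inverse demand. Under the balanced contract,*

$$\pi_i(p_i^*,p_{-i})\ge\pi_i^*\qquad\text{for all }i\text{ and all }p_{-i}. \tag{6}$$

*Consider any game with these profits, or their commonly discounted average, in which each $M_i$ is always free to post $p_i^*$. In every Nash or correlated equilibrium, $M_i$ has expected profit $\pi_i^*$, and joint profit equals $\Pi^*$ with probability one.*

Linear demand for substitutes qualifies when the merger optimum is interior, because its $P_i$ are affine. So do logit and nested logit demand. There the sublevel sets of $P_i$ have the form

$$\{q:\ q_i^{1-s}\,q_{\mathrm{nest}(i)}^{\,s}\ge Kq_0\},$$

where $0\le s<1$, $q_{\mathrm{nest}(i)}$ is the share of $i$'s nest, and $q_0=1-\sum_jq_j$ (Berry 1994). These sets are convex, since the left side is concave.

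For an illustration, take $v$ uniform on $[0,1]$, $\theta=(1,4)$, and $m=(0,2)$. Under closed supply the equilibrium prices are $(1/3,8/3)$, and each firm earns $4/27$. The merger prices are $(1/2,3)$, and the contract is $w^*_{12}=1/6$, $w^*_{21}=1/3$. Each firm pays the other $1/18$ and earns $1/6$. Manufacturer 2 still earns $1/6$ if its rival gives its product away, and also if its rival withdraws.

The guarantee does need a curvature condition. Take a regular ladder with $n=2$ and $0<t_1^*<t_2^*<\bar v$. If $f$ is strictly increasing on an open interval containing both cutoffs, then (6) fails, as shown in the Appendix.

### 4.3. The wholesale pricing problem

Call a contract and a price vector *pairwise stable* if no single manufacturer, and no pair acting together, can raise its total profit by changing its own prices.

**Proposition 4 (Stable supply terms are balanced).** *Let $(w,p)$ be pairwise stable with positive prices.*

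i. *For any demand that is differentiable at $p$ with a symmetric invertible Jacobian $-B$, we have $\nabla\Pi(p)=0$ and $w_{ij}=(B^{-1})_{ij}q_j$.*

ii. *On a regular ladder, if every brand sells at $p$, then $p=p^*$ and $w=w^*$.*

In case ii every $w_{ij}^*$ is positive. Stability therefore requires every firm to be a dual manufacturer that both buys from and sells to every rival.

Proposition 1 does not extend to all multidimensional tastes.

**Example 1.** Let $n=2$ and $m=0$. Each brand has a captive group of mass one, with values uniform on $[0,1]$. A third group of small mass $\eta$ values the brands at $(0.9+\xi,\,0.9-\xi)$, with $\xi$ uniform on $[-\eta^2,\eta^2]$.

The third group pays at most $(p_1+p_2)/2$ on average. Hence the unique merger optimum has $p_i^*=q_i^*=1/2+\eta/4$. There the cross-price derivative of demand is $\phi=1/(4\eta)$. The two Nash first-order conditions force

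$$w_{12}=w_{21}=\frac{\phi\,p_1^*}{1+2\phi},$$

which tends to $1/4$ as $\eta\to0$. The profit of $M_1$ against $p_2^*$ then tends to $(p_1-\frac14)(1-p_1)+\frac18$, which is larger at $5/8$ than at $1/2$. For small $\eta$, no contract makes the merger prices an equilibrium.

A constant share of the merger profit can nevertheless be secured.

**Proposition 5 (Multidimensional tastes).** *Suppose customers have unit demand and bounded values for the $n$ brands, with any joint density. There is a contract under which every Nash equilibrium, pure or mixed, has expected joint profit at least*

$$\frac12\Big(1-\frac1e\Big)\Big(1-\frac1n\Big)\Pi^*.$$

This contract is not balanced. One firm becomes a pure component manufacturer and charges each rival half of that rival's merger margin.

### 4.4. The supply strategy decision problem

**Proposition 6 (Open-supply Pareto zone).** *Suppose $p^*$ is played after the balanced contract is signed.*

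i. *For any equilibrium of the closed-supply game, there are up-front fees summing to zero with which all manufacturers weakly prefer to sign.*

ii. *Let $n=2$, with qualities $1$ and $\theta>1$, $v$ uniform on $[0,1]$, and $q_1^*,q_2^*>0$. Put*

$$\gamma=\theta^{-1/2},\qquad b_1=1-m_1,\qquad b_2=\gamma(\theta-m_2),\qquad x=\max\{b_1/b_2,\ b_2/b_1\}.$$

*Without fees, both firms weakly prefer the contract to the closed-supply equilibrium in which both sell if and only if*

$$4x^2+\gamma^3x+3\gamma^2\le8.$$

The inequality is strict at $x=1$ for every $\theta>1$. Firms with similar stand-alone monopoly profits, which equal $b_i^2/4$, thus accept a swap with no fee and no net payment.

## 5. Conclusion

A self-sufficient manufacturer can profit from buying a rival's component even when the purchase saves no cost, provided that the rival buys in return. On a quality ladder, binding reciprocal supply sustains the merger prices against all coalitions for every taste distribution with finite mean. Under the convexity conditions of Proposition 3, it also removes every equilibrium with a lower joint profit.

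This matters for the assessment of supply agreements. The balanced contract has linear prices, says nothing about retail prices, and moves no money on net in equilibrium. None of these features shows that an agreement leaves competition intact.

Two questions remain open. The first is which networks form when a manufacturer can stay out while the others sign. The second is the best constant in Proposition 5.

## Appendix. Proofs

Write $e_k=\Delta_k(t_k-t_k^*)$, so that $R_k(t_k)=(\mu_k+e_k)Q_k$.

**Proof of Lemma 1.** On $[a_k,\infty)$, $R_k$ is nonnegative and upper semicontinuous. It tends to zero because the mean is finite. Hence $t_k^*$ exists. Since $R_k\le0$ below $a_k$, it is a global maximizer.

The $t_k^*$ are nondecreasing. Equal costs give equal cutoffs. Suppose costs $a<a'$ had smallest maximizers $t>t'$. Then

$$(t-a)D(t)>(t'-a)D(t'),\qquad (t'-a')D(t')\ge(t-a')D(t).$$

Adding gives $(a'-a)(D(t)-D(t'))>0$, which is impossible.

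Let $H$ be the convex function with $H(0)=0$ and slopes $t_k^*$. Then $p_i^*-H(\theta_i)=m_i-\bar m(\theta_i)\ge0$. Equality holds at $\theta_n$ and at each kink of $H$, since such a point is also a kink of $\bar m$. Hence $H$ is the envelope of $p^*$.

By (2) and $m_i\ge\bar m(\theta_i)$,

$$\Pi(p)\le\sum_iq_i\sum_{k\le i}\Delta_k(t_k-a_k)=\sum_kR_k(t_k).$$

At $p^*$ only brands at kinks of $H$ or at $\theta_n$ sell, so equality holds there. ∎

**Proof of Proposition 1.** Part i follows from the symmetry of $G$.

For part ii, we first show that every $i\notin C$ satisfies

$$\pi_i(p)\ge q_i^*\sum_{k\le i}(e_k+g_kQ_k). \tag{7}$$

If $q_i^*=0$, both sides vanish by (5). If $q_i^*>0$, then (2) gives

$$p_i-p_i^*\ge\sum_{k\le i}e_k,\quad\text{with equality if }q_i>0. \tag{8}$$

When $p_i=p_i^*$, the first term of (5) is zero and $\sum_{k\le i}e_k\le0$, which gives (7). When $q_i=q_i^*$, (7) holds with equality.

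Choose $z_k\in[0,1]$ with $z_kQ_k^*=\sum_{i\notin C,\ i\ge k}q_i^*$. Summing (7) and using $g_kQ_k^*=\mu_k$,

$$\sum_{i\notin C}\pi_i(p)\ge\sum_kz_k(e_kQ_k^*+\mu_kQ_k).$$

Subtracting this from the first inequality of (3) gives

$$\sum_{i\in C}\pi_i(p)\le\sum_k\Big[(1-z_k)R_k(t_k)+z_k\,e_k(Q_k-Q_k^*)\Big].$$

Here $R_k(t_k)\le\mu_kQ_k^*$. Also $e_k(Q_k-Q_k^*)\le0$, because $D$ is nonincreasing. The right side is therefore at most

$$\sum_k(1-z_k)\mu_kQ_k^*=\sum_{i\in C}q_i^*\sum_{k\le i}\mu_k=\sum_{i\in C}\pi_i^*.\qquad∎$$

**Proof of Lemma 2.** The assumptions give $0<t_1^*<\dots<t_n^*<\bar v$. By regularity, $R_k'>0$ on $[0,t_k^*)$, $R_k'(t_k^*)=0$, and $R_k'<0$ on $(t_k^*,\bar v)$. Thus $t_k^*$ is the unique maximizer, and $R_k$ is nonincreasing to its right.

If all cutoffs of $p$ equal those of $p^*$, then all brands sell and $p=p^*$ by (2). So there is a first index $j$ with $t_j\ne t_j^*$. Put $\rho_k=Q_k/Q_k^*$.

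For the manufacturer $l$ chosen below and $k\le l$, put $\sigma_k=q_l^*/Q_k^*\in(0,1]$. By (5) and (8), at every price vector

$$\pi_l=\sum_{k\le l}T_k,\qquad T_k=e_kq_l+\sigma_k\mu_kQ_k. \tag{9}$$

Also $\pi_l^*=\sum_{k\le l}\sigma_kR_k(t_k^*)$. Hats will denote values after a deviation.

*Case 1: $t_j>t_j^*$.* Let $l\ge j$ be the first index with $l=n$ or $\rho_{l+1}\ge\rho_l$. Then $1>\rho_j>\dots>\rho_l$. So $e_k\ge0$ for $k\le l$, and $e_l>0$. Moreover

$$q_l=Q_l-Q_{l+1}\le\rho_lq_l^*\le\rho_kq_l^*=\sigma_kQ_k\qquad(k\le l).$$

Hence $T_k\le\sigma_kR_k(t_k)$, which gives $\pi_l<\pi_l^*$. By (8), $p_l>p_l^*$.

Let $\tau=t_l^*$, and let $M_l$ cut its price to $\sum_{k\le l}\Delta_k\min(t_k,\tau)$. The convex function through the origin with slopes $\min(t_k,\tau)$ lies below the new price points. It touches them at each of its kinks and at $\theta_l$. Hence $\hat t_k=\min(t_k,\tau)$ for $k\le l$. No other brand gains sales, so

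$$\hat q_l-q_l\ge D(\tau)-Q_l\ge0.$$

Fix $k\le l$. If $t_k\le\tau$, then $\hat T_k-T_k=e_k(\hat q_l-q_l)\ge0$.

If $t_k>\tau$, then $0\le\hat e_k\le e_k$. Since $Q_l\le Q_k\le D(\tau)$, we also have $\hat q_l-q_l\ge\sigma_k(D(\tau)-Q_k)$. Therefore

$$\begin{aligned}\hat T_k-T_k&=\hat e_k(\hat q_l-q_l)-(e_k-\hat e_k)q_l+\sigma_k\mu_k\big(D(\tau)-Q_k\big)\\&\ge\sigma_k\big[(\mu_k+\hat e_k)D(\tau)-(\mu_k+e_k)Q_k\big]\\&=\sigma_k\big[R_k(\tau)-R_k(t_k)\big].\end{aligned}$$

This is nonnegative because $t_k^*\le\tau<t_k$, and it is positive for $k=l$. The price cut is profitable.

*Case 2: $t_j<t_j^*$.* Let $l\ge j$ be the first index with $l=n$ or $\rho_{l+1}\le\rho_l$. Then $1<\rho_j<\dots<\rho_l$. So $e_k\le0$ for $k\le l$, $e_l<0$, and

$$q_l\ge\rho_lq_l^*\ge\sigma_kQ_k>0\qquad(k\le l).$$

Again $T_k\le\sigma_kR_k(t_k)$, so $\pi_l<\pi_l^*$. Brand $l$ sells, so (8) gives $p_l<p_l^*$.

Let $h<l$ be the largest index with $p_h=\bar p(\theta_h)$, possibly $h=0$. The cutoffs $t_{h+1},\dots,t_l$ share one value $t$, and $t<t_{l+1}$ because $q_l>0$. A sufficiently small increase in $p_l$ therefore moves these cutoffs to a common value $\tau>t$ and leaves the lower ones unchanged. No other brand loses sales, so

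$$q_l-\hat q_l\ge D(t)-D(\tau)\ge0.$$

For $k\le h$, we have $\hat T_k-T_k=e_k(\hat q_l-q_l)\ge0$. For $h<k\le l$,

$$\begin{aligned}\hat T_k-T_k&=\Delta_k(\tau-t)\hat q_l-e_k(q_l-\hat q_l)-\sigma_k\mu_k\big(D(t)-D(\tau)\big)\\&\ge\Delta_k(\tau-t)\hat q_l-\sigma_k(\mu_k+e_k)\big(D(t)-D(\tau)\big).\end{aligned}$$

Divide by $\tau-t$ and let $\tau\downarrow t$. Demand is continuous, so the last line tends to

$$\Delta_kq_l-\sigma_k(\mu_k+e_k)f(t)\ \ge\ \sigma_kR_k'(t).$$

This is nonnegative because $t\le t_k^*$, and it is positive for $k=l$. A small price increase is profitable. ∎

**Proof of Proposition 2.** Part i follows from Proposition 1 and Lemma 2.

For part ii, suppose all followers best respond at some $p\ne p^*$. The manufacturer in Lemma 2 must then be $L$. Hence $p_L\ne p_L^*$ and $\pi_L(p)<\pi_L^*$. By Proposition 1, the followers do best respond at $p^*$. ∎

**Proof of Proposition 3.** Consider the ladder first, where $D$ is now continuous and convex on $[0,\infty)$. If $Q_k^*>0$, continuity gives $t_k^*>a_k\ge0$. Optimality of $t_k^*$ gives, for the one-sided derivatives,

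$$D'_+(t_k^*)\le-\Delta_k/g_k\le D'_-(t_k^*).$$

Convexity forces equality. A convex function lies above its tangent, so

$$e_k+g_kQ_k\ge g_kQ_k^*=\mu_k. \tag{10}$$

If $q_i^*>0$, this applies to all $k\le i$, and (7) yields (6). If $q_i^*=0$, both sides of (6) are zero.

Now suppose inverse demand is quasiconvex. The function $y\mapsto(P(y)-m)\cdot y$ has a local maximum at $q^*$, so $p^*-m=Gq^*$. As in (5),

$$\pi_i(p)=(p_i-p_i^*)q_i+q_i^*(Gq)_i.$$

If $p_i=p_i^*$, then $P_i(q)\le P_i(q^*)$. By quasiconvexity, $P_i\le P_i(q^*)$ on the whole segment from $q^*$ to $q$. Differentiating at $q^*$ gives $(G(q-q^*))_i\ge0$, which is (6).

In any equilibrium, $M_i$ could switch to posting $p_i^*$ always. Its expected profit is therefore at least $\pi_i^*$. These bounds sum to $\Pi^*$, and $\Pi\le\Pi^*$ at every price vector. So all the bounds are equalities, and $\Pi=\Pi^*$ almost surely.

Finally, consider the two-brand case with increasing density described at the end of Section 4.2. A small change in $p_1$ with $p_2=p_2^*$ gives $e_1=-e_2\ne0$. Strict concavity of $D$ reverses (10) strictly for $k=1,2$. Then (5) gives $\pi_2<\pi_2^*$. ∎

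**Proof of Proposition 4.** Stability gives $\partial\pi_i/\partial p_i=0$ and $\partial(\pi_i+\pi_j)/\partial p_i=0$ for all $i\ne j$. Hence $\nabla\pi_j=0$ for every $j$, and so $\nabla\Pi=0$.

Fix $j$. Define $y$ by $y_i=w_{ij}$ for $i\ne j$ and $y_j=p_j-m_j-\sum_{i\ne j}w_{ji}$. By (1), $\nabla\pi_j=0$ says that $By$ is $q_j$ times the $j$th unit vector. This proves part i.

In part ii, $0<t_1<\dots<t_n<\bar v$, and locally $p_i=\sum_{k\le i}\Delta_kD^{-1}(Q_k)$. Thus part i applies, with

$$(B^{-1})_{ij}=\sum_{k\le\min(i,j)}\Delta_k/f(t_k).$$

Locally $\Pi=\sum_k\Delta_k(t_k-\tilde a_k)D(t_k)$, where $\tilde a_k=(m_k-m_{k-1})/\Delta_k$. The condition $\nabla\Pi=0$ gives $\tilde a_k=t_k-D(t_k)/f(t_k)$.

By regularity the $\tilde a_k$ increase, so $\tilde a_k=a_k$, and then $t_k=t_k^*$. Hence $p=p^*$ and $\Delta_k/f(t_k^*)=g_k$, which gives $w=w^*$. ∎

**Proof of Proposition 5.** Demand is continuous and prices can be confined to a compact interval, so a merger optimum and a mixed equilibrium exist. Choose the optimum with margins $u_i=p_i^*-m_i\ge0$. This is possible because raising negative margins to zero cannot reduce $\Pi$.

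Let $h$ be a manufacturer with the smallest merger profit. Set $w_{ih}=u_i/2$ for $i\ne h$. Let $h$ pay one rival a markup exceeding every customer value, and set all other markups to zero.

Fix an equilibrium. Manufacturer $h$ almost surely sells nothing, since every sale loses money and pricing itself out cannot reduce its wholesale income. Each $i\ne h$ can secure zero, so almost surely it sells only at prices of at least $m_i+u_i/2$.

For $i\ne h$, consider the deviation to the price $m_i+u_i(1+Y)/2$, where $Y$ has density $1/y$ on $[1/e,1]$. It earns $u_iY/2\ge0$ per sale.

Fix the realized equilibrium prices and a customer who buys $i\neq h$ under the merger, with $u_i>0$. Let $F$ be the markup that $h$ collects on her equilibrium purchase. Let $V$ be the expected profit that $i$'s deviation earns from her. We claim that

$$F+V\ge\tfrac12(1-1/e)\,u_i. \tag{11}$$

- If she buys $i$, then $F=u_i/2$.
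- If she buys nothing, she accepts the deviation whenever $Y<1$. So $V=\frac12(1-1/e)u_i$.
- If she buys $k\ne i$, then $F=u_k/2$ and $p_k\ge p_k^*-u_k/2$. She preferred $i$ to $k$ at the merger prices, so she accepts the deviation whenever $u_i(1-Y)/2>u_k/2$. Hence $V\ge\frac12u_i(1-u_k/u_i-1/e)$.

This proves (11). Integrate it over customers and prices, and sum over $i\ne h$. The $F$ terms total at most $h$'s equilibrium profit. The $V$ terms for $i$ total at most $i$'s equilibrium profit, since the deviation is not profitable. Finally, $\sum_{i\ne h}u_iq_i^*\ge(1-1/n)\Pi^*$. ∎

**Proof of Proposition 6.** The expected closed-supply profits sum to at most $\Pi^*=\sum_i\pi_i^*$. This proves part i.

For part ii, multiply brand 2's price and cost by $\gamma$, and divide its quantity by $\gamma$. Profits are unchanged. When both brands sell, the margins are $u_i=b_i-q_i-\gamma q_j$. The merger has $u_i=b_i/2$, so

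$$\pi_i^*=\frac{b_i(b_i-\gamma b_j)}{4(1-\gamma^2)},$$

and $q_i^*>0$ means $b_i>\gamma b_j$.

Under closed supply, the first-order conditions give

$$u_i=\frac{(2-\gamma^2)b_i-\gamma b_j}{4-\gamma^2}>0,\qquad \pi_i^0=\frac{u_i^2}{1-\gamma^2}.$$

This is an equilibrium. Where a firm's demand is positive, it is the minimum of two decreasing affine functions of its price, so its profit is concave over nonnegative margins there.

With $y=b_j/b_i$, the difference $\pi_i^*-\pi_i^0$ has the sign of

$$(4-\gamma^2)^2(1-\gamma y)-4(2-\gamma^2-\gamma y)^2=\gamma^2\big(8-3\gamma^2-\gamma^3y-4y^2\big).$$

This decreases in $y>0$, so the binding case is $y=x$. ∎
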